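# Persistent Homology with Dimensionality Reduction: A Short Proof for the $k$-Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Arya, Boissonnat and Dutta that random projections preserve the Čech filtration of the $k$-distance. The squared radius of a simplex is a maximum of averages of squared distances, so a map preserving these averages preserves all radii. For $n$ points and error $\varepsilon$, a Gaussian map needs only $O(\varepsilon^{-2}\log n)$ dimensions, or $O(\varepsilon^{-2}\log(en/k))$ dimensions when certain difference matrices have stable rank $\Omega(k)$. A separate argument, using terminal embeddings, removes the rank assumption if the map may be nonlinear and depend on the data.

**Keywords and phrases** Distance to measure, Persistent Homology, Dimension Reduction, Johnson-Lindenstrauss

## 1 Introduction

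Persistent homology describes a point cloud through the sublevel sets of a distance function. A single outlier can change these sets considerably. The $k$-distance of Chazal, Cohen-Steiner and Mérigot [4] limits this effect by averaging over $k$ neighbours, and its sublevel sets are unions of balls around weighted barycentres [5].

In high dimension one would like to apply the Johnson-Lindenstrauss lemma [6] before computing. Sheehy [11] and Lotz [8] justified this for the ordinary distance, and Sheehy asked about the $k$-distance. The main theorem of Arya, Boissonnat and Dutta [1, Theorem 3] gives an answer: the squared radii of all Čech simplices can be preserved up to $1\pm\varepsilon$ in dimension $O(\varepsilon^{-2}k\log(n/k))$, and in dimension $O(\varepsilon^{-2}\log(n/k))$ under a rank assumption.

The simplest earlier proof known to us is in the later paper of these authors with Lotz [2, Theorem 18]. It applies to any linear map preserving pairwise distances. This gives dimension $O(\varepsilon^{-2}\log n)$, though not the second bound above. That proof shows that the centre of a weighted simplex is unique and, by a nearest-point and perturbation argument, lies in the convex hull of the farthest vertices. It then expresses the radius through weighted distances between barycentres and expands those distances. Finally, it compares the coefficients of the original centre with those of the new one.

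**Our contribution:** We choose the coefficients first, by maximizing a variance. One derivative then produces the centre, so no lemma about enclosing balls is needed. Since the radius appears as a maximum, its upper and lower bounds follow together. This step uses neither linearity of the map nor preservation of individual distances, and so it yields both dimension bounds of [1].

The ingredients are classical. Our radius formula is an instance of duality for smallest enclosing balls; for $k=1$ see Lim and McCann [7, Theorem 1.1(b)]. The quadratic form in it already occurs in [2, Lemmas 10 and 15], evaluated at the coefficients of the centre. When all pairwise distances are preserved, one could instead quote Kirszbraun's theorem, a connection noted for $k=1$ in [8]. We use no extension or duality theorem in the short proof.

Section 2 fixes notation. Section 3 contains the proof, apart from a standard tail estimate proved in Section 4. Section 5 is a supplement on the rank assumption, and Section 6 lists open questions. The kernel results of [1] are not considered here.

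### 1.1 Results

Throughout, $P\subset\mathbb R^D$ has $n\ge2$ points, $1\le k\le n$, and $0<\varepsilon<1$. A *simplex* $\sigma$ is a nonempty family of $k$-subsets of $P$, each standing for its weighted barycentre. For $f:P\to\mathbb R^d$, the simplex $f(\sigma)$ has its barycentres and weights computed from the image points. We seek maps such that

$$(1-\varepsilon)\operatorname{rad}^2(\sigma)\le\operatorname{rad}^2(f(\sigma))\le(1+\varepsilon)\operatorname{rad}^2(\sigma)\quad\text{for every simplex }\sigma.\tag{1}$$

For $k$-subsets $A,B$ of $P$, let $E(A,B)$ be the average of $\|p-q\|^2$ over $(p,q)\in A\times B$. Let $E_f(A,B)$ be the average of $\|f(p)-f(q)\|^2$. We say that $f$ *preserves* the pair $(p,q)$ if $\|f(p)-f(q)\|^2$ lies between $(1-\varepsilon)\|p-q\|^2$ and $(1+\varepsilon)\|p-q\|^2$.

**Theorem 1.** *Let $f:P\to\mathbb R^d$ be any map satisfying*

$$|E_f(A,B)-E(A,B)|\le\varepsilon E(A,B)\quad\text{for all }A,B\in\tbinom Pk.\tag{2}$$

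*Then (1) holds. In particular, (1) holds whenever $f$ preserves all pairs in $P$.*

Let $M_{A,B}$ be the $D\times k$ matrix with columns $p-b_B$, $p\in A$, where $b_B$ is the barycentre of $B$. These matrices form the family $\mathcal F$ of [1]. The *stable rank* of a nonzero matrix $M$ is $\|M\|_F^2/\|M\|_{\mathrm{op}}^2$. Let $r\ge1$ be the least stable rank of a nonzero member of $\mathcal F$. The next theorem is the main theorem of [1], together with the bound of [2].

**Theorem 2.** *Let $G$ be a $d\times D$ matrix with independent $\mathcal N(0,1/d)$ entries, where*

$$d\ge\frac{32}{\varepsilon^2}\min\Big\{\log n,\ \frac kr\log\frac{en}k\Big\}.$$

*With probability at least $1/2$, the linear map $f(x)=Gx$ satisfies (1). Thus $d=O(\varepsilon^{-2}k\log(en/k))$ always suffices, and $d=O(\varepsilon^{-2}\log(en/k))$ suffices if $r=\Omega(k)$.*

The wording differs from [1] in two places. First, we write $\log(en/k)$, which is what the counting there gives; it has the same order as $\log(n/k)$ for $k\le n/2$. Second, the assumption in [1] is printed as "$r=O(k)$", with $r$ an ordinary rank. Its proof needs $r=\Omega(k)$, and invokes [1, Theorem 1], whose hypothesis requires stable rank at least $r$. Theorem 2 states these requirements explicitly.

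Ordinary rank is not enough for linear maps (Proposition 7). For general maps, however, the bound holds with no assumption, and hence also under the printed one.

**Theorem 3.** *For every $P$, $k$ and $\varepsilon$ there is a map $f:P\to\mathbb R^d$, depending on $P$ and not necessarily linear, that satisfies (1) with $d=O(\varepsilon^{-2}\log(en/k))$.*

**Corollary 4.** *If $f$ satisfies (1), the persistence modules of the $k$-distance Čech filtrations of $P$ and $f(P)$ are multiplicatively $(1-\varepsilon)^{-1/2}$-interleaved, and hence $(1-\varepsilon)^{-1}$-interleaved.*

## 2 Background

### 2.1 Distance to Measure

For probability vectors $\mu,\nu$ on $P$, put

$$b_\mu=\sum_p\mu(p)\,p,\qquad m_\mu(x)=\sum_p\mu(p)\|x-p\|^2,\qquad V(\mu)=m_\mu(b_\mu),$$

$$E(\mu,\nu)=\sum_{p,q}\mu(p)\nu(q)\|p-q\|^2.$$

We identify a $k$-subset with the uniform probability vector on it, which agrees with the earlier notation. The *$k$-distance* is given by $d_{P,k}^2(x)=\min_A m_A(x)$, where $A$ ranges over $\binom Pk$.

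Expanding the square around $b_\mu$ gives the variance identity

$$m_\mu(x)=\|x-b_\mu\|^2+V(\mu).\tag{3}$$

Averaging it over $x$ with distribution $\nu$ gives

$$E(\mu,\nu)=m_\nu(b_\mu)+V(\mu),\qquad\text{and in particular}\qquad E(\mu,\mu)=2V(\mu).\tag{4}$$

The same definitions and identities apply to $f(P)$, regarded as a family indexed by $P$, so that coinciding images count with multiplicity.

### 2.2 Random Projections

The letter $G$ always denotes a $d\times D$ matrix with independent $\mathcal N(0,1/d)$ entries. The following estimate is proved in Section 4. For a single column and $\rho=1$, it is the estimate behind the Johnson-Lindenstrauss lemma.

**Lemma 5.** *If $M$ has $D$ rows and stable rank at least $\rho>0$, then*

$$\mathbb P\Big[\,\big|\|GM\|_F^2-\|M\|_F^2\big|>\varepsilon\|M\|_F^2\Big]\le2e^{-\rho d\varepsilon^2/8}.$$

### 2.3 Persistent Homology

By (3), $m_A(x)$ is the squared power distance from $x$ to the barycentre $b_A$ with weight $V(A)$. The $\alpha$-sublevel set of $d_{P,k}$ is therefore the union of the possibly empty balls $\{x:m_A(x)\le\alpha^2\}$. Their nerve is the *Čech complex*

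$$\check C_\alpha(P)=\{\sigma:\operatorname{rad}(\sigma)\le\alpha\},\qquad\text{where}\quad\operatorname{rad}^2(\sigma)=\min_x\max_{A\in\sigma}m_A(x).$$

We label the vertices of both $\check C_\alpha(P)$ and $\check C_\alpha(f(P))$ by $k$-subsets of $P$. If two filtrations satisfy $K_\alpha\subseteq L_{c\alpha}$ and $L_\alpha\subseteq K_{c\alpha}$ for all $\alpha\ge0$, the inclusions induce a *multiplicative $c$-interleaving* of their persistence modules.

## 3 Application to Persistent Homology

**Lemma 6.** *For every simplex $\sigma$,*

$$\operatorname{rad}^2(\sigma)=\max_\lambda\ \frac12\sum_{A,B\in\sigma}\lambda_A\lambda_B\,E(A,B),$$

*where $\lambda$ ranges over the probability vectors on $\sigma$.*

**Proof.** Take a maximizing $\lambda$, which exists by compactness, and let $\mu=\sum_A\lambda_AA$ be the corresponding mixture. The maximum equals $\frac12E(\mu,\mu)=V(\mu)$.

For every $x$, the number $m_\mu(x)$ is an average of the numbers $m_A(x)$. Hence $\max_{A\in\sigma}m_A(x)\ge m_\mu(x)\ge V(\mu)$ by (3).

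Conversely, moving $\mu$ towards any $A\in\sigma$ cannot increase $\frac12E(\mu,\mu)$. Taking the derivative in the direction $A-\mu$ and using (4), we get

$$0\ge E(\mu,A)-E(\mu,\mu)=m_A(b_\mu)-V(\mu).$$

So the lower bound $V(\mu)$ is attained at $x=b_\mu$. ∎

**Proof of Theorem 1.** Apply Lemma 6 to $\sigma$ and to $f(\sigma)$. By (2), for every $\lambda$ the second sum lies between $1-\varepsilon$ and $1+\varepsilon$ times the first. The same is then true of the maxima. If $f$ preserves all pairs, (2) follows by averaging. ∎

**Proof of Corollary 4.** Put $c=(1-\varepsilon)^{-1/2}$, so that $1+\varepsilon\le c^2$. By (1), $\check C_\alpha(P)\subseteq\check C_{c\alpha}(f(P))$ and $\check C_\alpha(f(P))\subseteq\check C_{c\alpha}(P)$. ∎

### 3.1 Proof of Theorem 2

By Theorem 1, it suffices to verify (2).

Suppose that $d\ge32\varepsilon^{-2}\log n$. Apply Lemma 5, with $\rho=1$, to each nonzero vector $p-q$. The probability that some pair is not preserved is at most $n^2\cdot n^{-4}<1/2$.

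Suppose instead that $d\ge32\varepsilon^{-2}(k/r)\log(en/k)$. A linear map takes barycentres to barycentres, so (4) gives

$$kE(A,B)=\|M_{A,B}\|_F^2+\|M_{B,B}\|_F^2,\qquad kE_f(A,B)=\|GM_{A,B}\|_F^2+\|GM_{B,B}\|_F^2.$$

There are at most $\binom nk^2\le(en/k)^{2k}$ of these matrices. Apply Lemma 5, with $\rho=r$, to the nonzero ones. Then (2) fails with probability at most $2(en/k)^{2k-4k}\le2e^{-2}<1/2$. ∎

**An example satisfying the assumption.** If $P$ is orthonormal, then $\|M_{A,B}\|_{\mathrm{op}}\le1+\sqrt k\,\|b_B\|=2$ and $\|M_{A,B}\|_F^2\ge kV(A)=k-1$. Thus $r\ge(k-1)/4$.

## 4 A Tail Bound for Weighted $\chi^2$ Sums

The argument is the usual Chernoff computation.

**Proof of Lemma 5.** Normalize $\|M\|_F=1$, and let $a_j$ be the nonzero squared singular values of $M$. Then $\sum_ja_j=1$ and $a_j\le1/\rho$. By rotation invariance, $X=\|GM\|_F^2-1$ is distributed as $\frac1d\sum_{i=1}^d\sum_ja_j(z_{ij}^2-1)$, with independent standard normal $z_{ij}$.

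For a standard normal $z$ and $|t|\le1/4$,

$$\log\mathbb E\,e^{t(z^2-1)}=-t-\tfrac12\log(1-2t)\le\frac{t^2}{1-2|t|}\le2t^2.$$

Take $\theta=\rho d\varepsilon/4$, so that $\theta a_j/d\le1/4$. Since $\sum_ja_j^2\le1/\rho$, we have $\mathbb E\,e^{\pm\theta X}\le e^{2\theta^2/(\rho d)}$. For each sign, Markov's inequality gives

$$\mathbb P[\pm X>\varepsilon]\le e^{2\theta^2/(\rho d)-\theta\varepsilon}=e^{-\rho d\varepsilon^2/8}.\qquad∎$$

This completes the proof of the main theorem. Nothing above depends on the next section.

## 5 The Rank Assumption

### 5.1 Linear Maps

**Proposition 7.** *For arbitrarily large $n$ there are an $n$-point set $P$ and an integer $k\ge n/2$ such that every member of $\mathcal F$ has rank at least $k/2$, yet every linear map satisfying (1) with $\varepsilon=1/2$ has $d=\Omega(\log n)$.*

**Proof.** Let $\ell\ge2$ and $k=4\ell^2$. For small $\eta>0$, let $P=T\cup Q$, where

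$$T=\{e_i:i\le\ell\}\cup\{e_i-e_j:i<j\le\ell\},\qquad Q=\{0,\eta e_{\ell+1},\dots,\eta e_{\ell+k-1}\}.$$

Then $n\le5\ell^2$. Each $k$-subset contains at least $3k/4$ points of the affinely independent set $Q$, so all ranks are at least $3k/4-1\ge k/2$.

Let $f$ be linear and satisfy (1). A single vertex $A$ has radius $\min_x\sqrt{m_A(x)}=\sqrt{V(A)}$. This changes by at most $t$ when each point moves by at most $t$. Since $V(Q)\le\eta^2$, the variance of $f(Q)$ is at most $2\eta^2$. As $f(0)=0$, it follows that $\|f(q)\|\le3\sqrt k\,\eta$ for all $q\in Q$.

For $v\in T$, consider the vertex $\{v\}\cup(Q\setminus\{0\})$, and put $\kappa=\sqrt{k-1}/k$. Its radius is within $\eta$ of $\kappa\|v\|$, and the radius of its image is within $3\sqrt k\,\eta$ of $\kappa\|f(v)\|$. If $\eta$ is small enough in terms of $k$ alone, (1) forces $\frac12\|v\|\le\|f(v)\|\le2\|v\|$.

Thus $f(e_1),\dots,f(e_\ell)$ have norm at most $2$ and mutual distances greater than $1/2$. Comparing volumes gives $\ell\le9^d$. ∎

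### 5.2 Proof of Theorem 3

We use the terminal embedding theorem of Narayanan and Nelson, in the following form.

**Lemma 8** ([10, Theorem 3.1 and Lemma 3.2]). *There is an absolute constant $C$ with the following property. Let $N\subset\mathbb R^D$ be finite and nonempty, and let $d\ge C\varepsilon^{-2}\log(2|N|/\varepsilon)$. With probability at least $3/4$, the map $c\mapsto(Gc,0)$ on $N$ extends to a map $g:\mathbb R^D\to\mathbb R^{d+1}$ preserving every pair in $\mathbb R^D\times N$.*

We also borrow three ideas: density nets [3], tolerating a sparse set of distorted pairs [9], and keeping a projection together with the length of its residual [12].

We shall prove (2) with $581\varepsilon$ in place of $\varepsilon$. Rescaling $\varepsilon$ and applying Theorem 1 then gives Theorem 3.

Write $\delta(p)=d_{P,k}(p)$. For any $k$-subsets $A,B$ we have $\delta(p)^2\le m_B(p)$, and therefore

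$$\sum_{p\in A}\delta(p)^2\le kE(A,B),\qquad\text{and likewise}\qquad\sum_{q\in B}\delta(q)^2\le kE(A,B).\tag{5}$$

By Markov's inequality, the closed ball of radius $\sqrt2\,\delta(p)$ around $p$ contains at least $k/2$ points of $P$. Scan $P$ in order of increasing $\delta$, selecting a point if its ball is disjoint from those already selected. The resulting set $N$ has $|N|\le2n/k$, and each $p\in P$ has a point $c_p\in N$ with $\|p-c_p\|\le3\delta(p)$.

**Case I: $n/k\ge1/\varepsilon$.** Take $d=\lceil C'\varepsilon^{-2}\log(en/k)\rceil$. For a large enough absolute constant $C'$, Lemma 8 applies to $N$. Also, by Lemma 5, $G$ fails to preserve any given pair with probability at most $\beta=(k/n)^7/10$.

Call $p\in P$ *bad* if $G$ fails to preserve some pair $(p,c)$ with $c\in N$. Let $Z$ be the set of ordered pairs in $P\times P$ that have a bad endpoint or are not preserved by $G$. Then

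$$\mathbb E|Z|\le\beta n^2(1+2|N|)\le5\beta n^3/k\le\varepsilon^4k^2/2.$$

We may therefore fix $G$ so that $|Z|\le\varepsilon^4k^2$ and the map $g$ of Lemma 8 exists. Set $f(p)=g(p)$ for bad $p$, and $f(p)=(Gp,0)$ otherwise. This map preserves all pairs in $P\times N$ and all pairs outside $Z$.

Consider any pair $p,q$, named so that $\delta(p)\le\delta(q)$. Put $t=\|p-q\|$, $t'=\|f(p)-f(q)\|$ and $s=\|p-c_p\|$. Both $(p,c_p)$ and $(q,c_p)$ are preserved, so the triangle inequality gives

$$u:=|t'-t|\le2s+\varepsilon(t+s)+s\le\varepsilon t+12\delta(p).$$

Consequently

$$|t'^2-t^2|\le2tu+u^2\le\varepsilon t^2+2u^2/\varepsilon\le5\varepsilon t^2+576\,\delta(p)\delta(q)/\varepsilon.\tag{6}$$

By Cauchy-Schwarz and (5),

$$\sum_{(p,q)\in Z\cap(A\times B)}\delta(p)\delta(q)\le\sqrt{|Z|}\;kE(A,B)\le\varepsilon^2k^2E(A,B).$$

Now average over $A\times B$, using (6) on $Z$ and the bound $\varepsilon t^2$ elsewhere. This gives $|E_f(A,B)-E(A,B)|\le581\varepsilon E(A,B)$.

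**Case II: $n/k<1/\varepsilon$.** If $\varepsilon k<1$, then $n<\varepsilon^{-2}$, and the affine hull of $P$ already has small enough dimension. So assume $\varepsilon k\ge1$. Then $k\ge2$, and every $\delta(p)$ is positive.

Let $U$ be the matrix with columns $u_p=(p-c_p)/\delta(p)$. Since $\|U\|_F^2\le9n$, at most $n/(\varepsilon k)<\varepsilon^{-2}$ of its squared singular values exceed $9\varepsilon k$. Let $W$ be the span of $N$ and the corresponding left singular vectors, and let $\Pi$ be the orthogonal projection onto $W$. Then $\dim W\le3\varepsilon^{-2}$ and $\|(I-\Pi)U\|_{\mathrm{op}}^2\le9\varepsilon k$.

The residuals $v_p=p-\Pi p=\delta(p)(I-\Pi)u_p$ satisfy $\|v_p\|\le3\delta(p)$. Divide $P$ into $\lceil\varepsilon^{-2}\rceil$ classes, each of size at most $\lceil\varepsilon^2n\rceil\le2\varepsilon k$. For $p$ in class $j$, define

$$v'_p=\|v_p\|e_j,\qquad f(p)=(\Pi p,v'_p)\in W\oplus\mathbb R^{\lceil\varepsilon^{-2}\rceil}.$$

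The target has dimension $O(\varepsilon^{-2})$. Combining (5) with the operator norm bound, and with Cauchy-Schwarz within each class, gives respectively

$$\Big\|\sum_{p\in A}v_p\Big\|^2\le9\varepsilon k^2E(A,B),\qquad\Big\|\sum_{p\in A}v'_p\Big\|^2\le18\varepsilon k^2E(A,B).$$

The same bounds hold for sums over $B$. Since $\|v'_p\|=\|v_p\|$,

$$\|f(p)-f(q)\|^2-\|p-q\|^2=2\langle v_p,v_q\rangle-2\langle v'_p,v'_q\rangle.$$

Averaging over $A\times B$ and applying Cauchy-Schwarz gives $|E_f(A,B)-E(A,B)|\le54\varepsilon E(A,B)$. ∎

## 6 Future Work

**Linear maps.** Stable rank $\Omega(k)$ suffices for a linear map into dimension $O(\varepsilon^{-2}\log(en/k))$, while ordinary rank $\Omega(k)$ does not. Which weaker conditions on $P$ suffice?

**Other measures.** The dimension in Theorem 3 depends only on $\varepsilon$ and the mass parameter $k/n$. Does a corresponding statement hold for the distance to any probability measure with finite second moment?

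## References

1. S. Arya, J.-D. Boissonnat and K. Dutta. Persistent homology with dimensionality reduction: $k$-distance vs Gaussian kernels. Preprint hal-01950051v1, 2018.
2. S. Arya, J.-D. Boissonnat, K. Dutta and M. Lotz. Dimensionality reduction for $k$-distance applied to persistent homology. *SoCG 2020*, 10:1–10:15. Numbering as in arXiv:2110.05897.
3. T.-H. H. Chan, M. Dinitz and A. Gupta. Spanners with slack. *ESA 2006*.
4. F. Chazal, D. Cohen-Steiner and Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics*, 11(6):733–751, 2011.
5. L. Guibas, D. Morozov and Q. Mérigot. Witnessed $k$-distance. *Discrete & Computational Geometry*, 49(1):22–45, 2013.
6. W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.
7. T. Lim and R. J. McCann. Geometrical bounds for the variance and recentered moments. arXiv:2001.11851, 2020.
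8. M. Lotz. Persistent homology for low-complexity models. arXiv:1709.01037, 2017.
9. K. Makarychev, Y. Makarychev and I. Razenshteyn. Performance of Johnson-Lindenstrauss transform for $k$-means and $k$-medians clustering. *STOC 2019*. arXiv:1811.03195.
10. S. Narayanan and J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. *STOC 2019*. Numbering as in arXiv:1810.09250.
11. D. R. Sheehy. The persistent homology of distance functions under random projection. *SoCG 2014*, 328–334.
12. C. Sohler and D. P. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. *FOCS 2018*. arXiv:1809.02961.
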